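# An Accelerated Inertial Method for Split Common Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cui proved weak convergence of an inertial method for the consistent split common fixed point problem with quasi-nonexpansive mappings whose complements are demiclosed at 0. Their inertial parameters must satisfy a summability condition or stay below $\sqrt5-2$. Under the same assumptions on the problem, we give a different inertial algorithm that converges strongly. It needs neither a summability condition nor the norm of the linear mapping $A$, and it admits every constant inertia in $[0,1)$ as well as inertia tending to 1. If the mappings are nonexpansive, a version with $k$ inner steps in iteration $k$ has last-iterate residual $o(1/k)$, with an explicit $O(1/k)$ bound. Residual $\varepsilon$ is then reached with $O(\varepsilon^{-1})$ products with $A$ and $A^*$ instead of $O(\varepsilon^{-2})$, while the number of evaluations of the mappings remains $O(\varepsilon^{-2})$. Among span methods, this number of products has optimal order. We also show that no span method attains it for all quasi-nonexpansive mappings, whatever finite budget of evaluations is fixed in advance.

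## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A\colon H_1\to H_2$ be bounded and linear, and let $U\colon H_1\to H_1$ and $T\colon H_2\to H_2$ have fixed point sets $F(U)$ and $F(T)$. The split common fixed point problem models inverse problems with constraints on both a signal and its measurements. It asks for a point $x$ with
$$x\in F(U),\qquad Ax\in F(T).\tag{1}$$
For metric projections $U$ and $T$, this is the split feasibility problem [1]. We write $U'=I-U$ and $T'=I-T$, and we measure accuracy by the residual
$$r(x)=\big(\|U'x\|^2+\|T'Ax\|^2\big)^{1/2}.$$

Censor and Segal [2] solved (1) by the iteration
$$x^{k+1}=U(x^k-\tau A^*T'Ax^k),\tag{2}$$
whose stepsize depends on $\|A\|$. Wang [3] moved along $-(U'x^k+A^*T'Ax^k)$ with a stepsize computed from the current point. Zhang and Cui [4] combined this step with the inertia of Alvarez and Attouch [5]:
$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k-\frac{r(w^k)^2\,(U'w^k+A^*T'Aw^k)}{2\|U'w^k+A^*T'Aw^k\|^2}.\tag{3}$$
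They assumed that (1) is consistent, that $U,T$ are quasi-nonexpansive, and that $U',T'$ are demiclosed at 0. Their two theorems give weak convergence of (3) under either of the following conditions:

- $0\le\theta_k\le\theta<1$ and $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$;
- $\{\theta_k\}$ is nonnegative and nondecreasing, with limit less than $\sqrt5-2$.

Some improvements are already available. The second step of (3) is a projection onto a half-space, so the arguments of [6, 7] allow $1/3$ in place of $\sqrt5-2$. Strongly convergent methods for (1) appear in [8, 9], and those in [9] do not use $\|A\|$. For the split feasibility problem, a strongly convergent inertial method without a summability condition appears in [10].

Less is known about speed. Let $d$ be the distance from $x^0$ to the solution set. For $\theta_k\equiv0$ and $x^1=x^0$, summing [4, Lemma 5] gives
$$\min_{1\le k\le K}r(x^k)\le \frac{2\sqrt{1+\|A\|^2}\;d}{\sqrt K}.\tag{4}$$
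Inertia bounded away from 1 does not improve this worst-case order (Proposition 1 below).

For a single nonexpansive mapping, Halpern's iteration [11] has residual $O(1/k)$ [12, 13], and the method of Boţ and Nguyen [14] has residual $o(1/k)$. Applied to $I-\tau(U'+A^*T'A)$, these results bound $\|U'x+A^*T'Ax\|$. That quantity controls $r(x)^2$ (see [4, (20)]), so the resulting exponent for $r$ is again $1/2$. When $U$ and $T$ are projections, (1) is a smooth convex minimization problem, and FISTA [15] gives $r(x^k)=O(1/k)$. General nonexpansive mappings provide no such objective function.

The closest work to ours is the mirror-prox sliding method of Lan and Ouyang [17], which builds on Lan's gradient sliding [16]. It treats variational inequalities for the sum of a gradient and a monotone Lipschitz operator on a compact convex subset of $\mathbb R^n$. Given the Lipschitz constants, it reaches gap $\delta$ with $O(\delta^{-1/2})$ gradients and $O(\delta^{-1})$ operator values. A parameter-free sliding method for convex minimization is given in [18]. In the setting of [4], however, $U'$ and $T'$ need not be monotone or continuous, the domain is unbounded, and the iterates themselves must converge.

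In this paper, we combine inertia and sliding with Halpern's anchoring and a self-adaptive metric. The resulting algorithm uses neither $\|A\|$ nor $d$. For consistent problems, we prove the following.

1. Under the assumptions of [4] on $U$ and $T$, the iterates converge strongly. Every constant inertia in $[0,1)$ is admissible, and so is $\theta_k=(k-2)/(k+2)$ (Theorem 1).
2. If $U$ and $T$ are nonexpansive, an explicit choice of parameters, with $k$ inner steps in iteration $k$, gives
$$r(x^{k+1})\le \frac{64\max\{1,\sqrt2\|A\|\}\,d}{k}\qquad\text{and}\qquad r(x^k)=o(1/k)$$
(Theorem 2). The inner steps use neither $A$ nor $A^*$.
3. For span methods, the order $1/k$ in the number of products with $A^*$ is optimal by a classical example. We show that for continuous quasi-nonexpansive mappings the best order is $1/\sqrt k$, however large a finite budget of evaluations is fixed in advance (Theorem 3).

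To our knowledge, Theorem 2 is the first $o(1/k)$ residual estimate for (1) with general nonexpansive mappings and no regularity assumption.

## 2. Preliminary

Throughout, the solution set $\mathcal S$ of (1) is nonempty and $d=\operatorname{dist}(x^0,\mathcal S)$. Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$.

**Definition 1.** A self-mapping $T$ of a Hilbert space is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *quasi-nonexpansive* if $F(T)\neq\emptyset$ and this inequality holds for all $x$ and all $y\in F(T)$.

**Definition 2.** The complement $T'$ is *demiclosed at 0* if $x^k\rightharpoonup x$ and $T'x^k\to0$ imply $x\in F(T)$.

A quasi-nonexpansive mapping has a closed convex fixed point set, and the complement of a nonexpansive mapping is demiclosed at 0; see [19].

We work in $H=H_1\times H_2$. For $u=(x,y)\in H$ and $\lambda\ge1$, let
$$Wu=(Ux,Ty),\qquad W'=I-W,\qquad Mu=Ax-y,\qquad J_\lambda u=(\lambda x,y).$$
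Then $M^*y=(A^*y,-y)$. We also put
$$\Omega=F(W)\cap\ker M=\{(z,Az):z\in\mathcal S\}.$$
We call $u\in H$ a *reference point* if $\|Wv-Wu\|\le\|v-u\|$ for all $v\in H$. If $U,T$ are quasi-nonexpansive, every point of $\Omega$ is a reference point. If they are nonexpansive, every point of $H$ is one. Squaring and expanding the defining inequality gives the first lemma.

**Lemma 1.** *If $u$ is a reference point, then*
$$\langle W'v-W'u,v-u\rangle\ge\tfrac12\|W'v-W'u\|^2\qquad\text{for all }v\in H.$$

**Lemma 2** (see [20]). *Let $s_k\ge0$, $\alpha_k\in(0,1]$ and $\sum_k\alpha_k=\infty$. Suppose that, for each $\varepsilon>0$, we have $s_{k+1}\le(1-\alpha_k)s_k+\alpha_k\varepsilon$ for all large $k$. Then $s_k\to0$.*

## 3. The Proposed Algorithm

The parameters are arbitrary positive integers $m_k$ and two real sequences satisfying

**(a1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;

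**(a2)** $t_k\ge1$ for $k\ge1$, and $(t_k-1)^2\le(1-\alpha_k)t_{k-1}^2$ for $k\ge2$.

We set $t_0=1$.

**Algorithm 1.** Choose $x^0\in H_1$, and put $u^0=u^1=v^1=(x^0,Ax^0)$ and $\lambda_0=1$. In iteration $k\ge1$, begin with $\lambda=\lambda_{k-1}$.

*Step 1.* Compute
$$v^{k,0}=u^0+(1-\alpha_k)J_\lambda^{-1}J_{\lambda_{k-1}}(v^k-u^0),\tag{5}$$
$$w^k=u^k+\frac{v^{k,0}-u^k}{t_k},\qquad g^k=t_kM^*Mw^k.\tag{6}$$

*Step 2.* For $j=1,\dots,m_k$, compute
$$v^{k,j}=v^{k,j-1}-\frac1{m_k+j}\Big[v^{k,j-1}-v^{k,0}+J_\lambda^{-1}\Big(\frac{m_k}2W'v^{k,j-1}+\frac14g^k\Big)\Big].\tag{7}$$
Put $v^{k+1}=v^{k,m_k}$ and $c^{k+1}=\frac1{m_k}\sum_{j=1}^{m_k}v^{k,j}$.

*Step 3.* Let $p$ be the first component of $c^{k+1}-v^{k,0}$, and let $q$ be the second component of $v^{k+1}-u^0$. Test whether
$$\|Ap\|^2\le\lambda\|p\|^2\quad\text{and}\quad\|A^*q\|^2\le\lambda\|q\|^2.\tag{8}$$
If the test fails, double $\lambda$ and return to Step 1. Otherwise, put $\lambda_k=\lambda$ and
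$$u^{k+1}=u^k+\frac{c^{k+1}-u^k}{t_k}.\tag{9}$$
The iterate $x^{k+1}$ is the first component of $u^{k+1}$.

*Remark 1.* Test (8) can fail only if $\lambda<\|A\|^2$. Hence $\{\lambda_k\}$ is nondecreasing and eventually constant, with
$$1\le\lambda_k\le\Lambda:=\max\{1,2\|A\|^2\}.$$
At most $\log_2\Lambda$ trials are rejected during the whole run. One trial costs four products with $A$ or $A^*$ and $m_k$ evaluations of each of $U$ and $T$.

*Remark 2.* For $k\ge2$, (9) gives $c^k-u^k=(t_{k-1}-1)(u^k-u^{k-1})$. Thus (6) is an inertial step with a correction:
$$w^k=u^k+\theta_k(u^k-u^{k-1})+\frac{v^{k,0}-c^k}{t_k},\qquad\theta_k=\frac{t_{k-1}-1}{t_k}.$$
If $m_k\equiv1$, the correction equals $\alpha_k(u^0-v^k)/t_k$ for all large $k$.

*Remark 3.* Formulas (6), (7) and (9) adapt the sliding scheme of [16, 17] to $\frac12\|Mu\|^2$ and $W'$, without the extragradient step of [17]. Formula (5) merges Halpern's anchoring [11] with the stabilization used for varying stepsizes in online learning [22]. The use of an exact quadratic identity in Lemma 3 follows Malitsky [21]. The first test in (8) is the usual backtracking test. The second lets us replace $\|A\|^2$ by $\lambda_k$ in the estimates, so that a late increase of $\lambda_k$ does not spoil the rate.

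## 4. Convergence Analysis

In this section, $U$ and $T$ are quasi-nonexpansive, (a1) and (a2) hold, and all vectors come from accepted trials. Write $\langle u,v\rangle_k=\langle J_{\lambda_k}u,v\rangle$, with norm $\|\cdot\|_k$. For $i\le k$,
$$\|u\|^2\le\|u\|_k^2\le\frac{\lambda_k}{\lambda_i}\|u\|_i^2.\tag{10}$$
Define
$$\sigma_k(u)=\frac18\|Mv^{k,0}\|^2+\frac14\|c^{k+1}-v^{k,0}\|_k^2+\frac18\sum_{j=0}^{m_k-1}\|W'v^{k,j}-W'u\|^2 .$$
This quantity has the same value for all $u\in\Omega$, and we denote that value by $\sigma_k$. We begin with an estimate for one iteration.

**Lemma 3.** *For every reference point $u$ and every $k\ge1$,*
$$\begin{aligned}&\|v^{k+1}-u\|_k^2+\frac{t_k^2}8\|Mu^{k+1}\|^2+\sigma_k(u)+\frac{m_k}2\langle W'u,c^{k+1}-u\rangle\\&\qquad\le\|v^{k,0}-u\|_k^2+(1-\alpha_k)\frac{t_{k-1}^2}8\|Mu^k\|^2+\frac{t_k}4\langle Mw^k,Mu\rangle.\end{aligned}\tag{11}$$

*Proof.* Write $m=m_k$, $v_j=v^{k,j}$, $c=c^{k+1}$ and $\Delta_j=v_j-v_{j-1}$. Then (7) reads
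$$(m+j-1)\Delta_j+(v_j-v_0)+J_{\lambda_k}^{-1}\Big(\frac m2W'v_{j-1}+\frac14g^k\Big)=0.$$
Taking the inner product $\langle\cdot,\cdot\rangle_k$ with $2(v_j-u)$ gives
$$\begin{aligned}&(m+j)\|v_j-u\|_k^2-(m+j-1)\|v_{j-1}-u\|_k^2-\|v_0-u\|_k^2+\|v_j-v_0\|_k^2\\&\qquad+(m+j-1)\|\Delta_j\|_k^2+m\langle W'v_{j-1},v_j-u\rangle+\tfrac12\langle g^k,v_j-u\rangle=0.\end{aligned}$$
Sum over $j=1,\dots,m$. The first three terms add up to $2m(\|v_m-u\|_k^2-\|v_0-u\|_k^2)$. Divide by $2m$, and use $m+j-1\ge m$, (10) and the convexity of $\|\cdot\|_k^2$. This yields
$$\begin{aligned}&\|v_m-u\|_k^2+\frac12\|c-v_0\|_k^2+\frac12\sum_{j=1}^m\big(\|\Delta_j\|^2+\langle W'v_{j-1},v_j-u\rangle\big)\\&\qquad+\frac{t_k}4\langle Mw^k,Mc-Mu\rangle\le\|v_0-u\|_k^2.\end{aligned}\tag{12}$$

Put $h_j=W'v_{j-1}-W'u$. By Lemma 1,
$$\begin{aligned}\|\Delta_j\|^2+\langle W'v_{j-1},v_j-u\rangle&\ge\langle W'u,v_j-u\rangle+\tfrac12\|h_j\|^2+\langle h_j,\Delta_j\rangle+\|\Delta_j\|^2\\&\ge\langle W'u,v_j-u\rangle+\tfrac14\|h_j\|^2.\end{aligned}\tag{13}$$

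By (6) and (9), we have $t_kMw^k=(t_k-1)Mu^k+Mv_0$ and $t_kMu^{k+1}=(t_k-1)Mu^k+Mc$. Expanding the squares shows that
$$2t_k\langle Mw^k,Mc\rangle=t_k^2\|Mu^{k+1}\|^2-(t_k-1)^2\|Mu^k\|^2+\|Mv_0\|^2-\|M(c-v_0)\|^2.\tag{14}$$
Write $c-v_0=(p,p')$. The first test in (8) gives
$$\|M(c-v_0)\|^2\le2\|Ap\|^2+2\|p'\|^2\le2\|c-v_0\|_k^2.$$
Moreover,
$$(t_k-1)^2\|Mu^k\|^2\le(1-\alpha_k)t_{k-1}^2\|Mu^k\|^2,$$
by (a2) when $k\ge2$ and by $Mu^1=0$ when $k=1$. Inserting (13), (14) and these two bounds into (12) proves (11). ∎

We next account for the anchoring step. For $u\in H$ and $k\ge1$, let
$$\Psi_k(u)=\|v^k-u\|_{k-1}^2-\|u^0-u\|_{k-1}^2+\frac{t_{k-1}^2}8\|Mu^k\|^2.$$
Note that $\Psi_1(u)=0$.

**Lemma 4.** *For every reference point $u$ and every $k\ge1$,*
$$\begin{aligned}&\Psi_{k+1}(u)+\sigma_k(u)+\alpha_k(1-\alpha_k)\|v^k-u^0\|_{k-1}^2+\frac{m_k}2\langle W'u,c^{k+1}-u\rangle\\&\qquad\le(1-\alpha_k)\Psi_k(u)+\frac{t_k}4\langle Mw^k,Mu\rangle.\end{aligned}\tag{15}$$

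*Proof.* From (5) and $\lambda_{k-1}\le\lambda_k$, we obtain
$$\|v^{k,0}-u^0\|_k\le(1-\alpha_k)\|v^k-u^0\|_{k-1}\tag{16}$$
and
$$\langle v^{k,0}-u^0,u-u^0\rangle_k=(1-\alpha_k)\langle v^k-u^0,u-u^0\rangle_{k-1}.$$
Therefore,
$$\begin{aligned}\|v^{k,0}-u\|_k^2-\|u^0-u\|_k^2&=\|v^{k,0}-u^0\|_k^2-2\langle v^{k,0}-u^0,u-u^0\rangle_k\\&\le(1-\alpha_k)\big(\|v^k-u\|_{k-1}^2-\|u^0-u\|_{k-1}^2\big)\\&\quad-\alpha_k(1-\alpha_k)\|v^k-u^0\|_{k-1}^2.\end{aligned}$$
Now subtract $\|u^0-u\|_k^2$ from both sides of (11). ∎

**Lemma 5.** *Let $z$ be the point of $\mathcal S$ nearest to $x^0$, and let $\tilde z=(z,Az)$. For every $k\ge1$,*
$$-\Psi_{k+1}(\tilde z)\le2\lambda_kd^2,\qquad\|v^{k,0}-u^0\|_k^2\le8\lambda_kd^2,\qquad\|u^{k+1}-u^0\|_k^2\le32\lambda_kd^2,\tag{17}$$
$$t_k\|Mu^{k+1}\|\le4\sqrt{\lambda_k}\,d,\qquad t_k\|Mw^k\|\le8\sqrt{\lambda_k}\,d.\tag{18}$$

*Proof.* Write $v^{k+1}-u^0=(e,q)$ and $s=\|v^{k+1}-u^0\|_k$. The second test in (8) gives
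$$\langle v^{k+1}-u^0,\tilde z-u^0\rangle_k=\langle\lambda_ke+A^*q,z-x^0\rangle\le\sqrt{\lambda_k}\,d\,\big(\sqrt{\lambda_k}\|e\|+\|q\|\big)\le\sqrt{2\lambda_k}\,d\,s.$$
Consequently,
$$\Psi_{k+1}(\tilde z)\ge\big(s-\sqrt{2\lambda_k}\,d\big)^2+\frac{t_k^2}8\|Mu^{k+1}\|^2-2\lambda_kd^2,$$
which proves the first bound in (17).

Since $W'\tilde z=0$, $M\tilde z=0$ and $\Psi_1=0$, induction in (15) gives $\Psi_{k+1}(\tilde z)+\sigma_k\le0$. Hence
$$\big(s-\sqrt{2\lambda_k}\,d\big)^2+\frac{t_k^2}8\|Mu^{k+1}\|^2+\sigma_k\le2\lambda_kd^2.$$
It follows that
$$\max\{t_k\|Mu^{k+1}\|,\ \|Mv^{k,0}\|\}\le4\sqrt{\lambda_k}\,d$$
and
$$\max\{\|v^{k+1}-u^0\|_k,\ \|c^{k+1}-v^{k,0}\|_k\}\le\sqrt{8\lambda_k}\,d.$$
As $t_k\|Mw^k\|\le t_{k-1}\|Mu^k\|+\|Mv^{k,0}\|$, we obtain (18). The second bound in (17) follows from (16).

The triangle inequality now gives $\|c^{i+1}-u^0\|_i^2\le32\lambda_id^2$ for every $i$. By (10), $\|c^{i+1}-u^0\|_k^2\le32\lambda_kd^2$ whenever $i\le k$. The last bound in (17) follows because $u^{k+1}$ is a convex combination of $u^0,c^2,\dots,c^{k+1}$. ∎

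**Theorem 1.** *Let $U$ and $T$ be quasi-nonexpansive, let $U'$ and $T'$ be demiclosed at 0, and let $\mathcal S\ne\emptyset$. Suppose that (a1) and (a2) hold, and let $m_k$ be any positive integers. Then the sequence $\{x^k\}$ of Algorithm 1 converges strongly to a point $\bar x\in\mathcal S$. With $\lambda_*=\lim_k\lambda_k$, this point is the minimizer over $\mathcal S$ of*
$$\lambda_*\|x-x^0\|^2+\|A(x-x^0)\|^2.$$
*Moreover, $u^k$ and $v^k$ converge strongly to $\bar u=(\bar x,A\bar x)$, and $t_k\|Mu^{k+1}\|\to0$.*

*Proof.* We consider only indices $k$ so large that $\lambda_{k-1}=\lambda_*$, and we write $\langle\cdot,\cdot\rangle_*$ for the corresponding inner product. Let $\bar u=(\bar x,A\bar x)$ be the projection of $u^0$ onto the closed convex set $\Omega$ in this inner product. Then $\bar x$ is the stated minimizer, and
$$\langle u^0-\bar u,v-\bar u\rangle_*\le0\qquad\text{for all }v\in\Omega.\tag{19}$$
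Put
$$s_k=\|v^k-\bar u\|_*^2+\frac{t_{k-1}^2}8\|Mu^k\|^2,\qquad b_k=2\langle u^0-\bar u,v^{k,0}-\bar u\rangle_*.$$
By (17), the sequences $\{v^{k,0}\}$ and $\{b_k\}$ are bounded. Since $v^{k,0}=\alpha_ku^0+(1-\alpha_k)v^k$, the inequality $\|a+b\|_*^2\le\|a\|_*^2+2\langle b,a+b\rangle_*$ gives
$$\|v^{k,0}-\bar u\|_*^2\le(1-\alpha_k)\|v^k-\bar u\|_*^2+\alpha_kb_k.$$
Thus Lemma 3 with $u=\bar u$ yields
$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_kb_k-\sigma_k.\tag{20}$$

We first show that $s_k\to0$, by a standard subsequence argument (compare [23]). Fix $\varepsilon>0$ and suppose that $\alpha_kb_k-\sigma_k>\alpha_k\varepsilon$ for infinitely many $k$. Along these indices, $b_k>\varepsilon$ and $\sigma_k\le\alpha_kb_k\to0$. In particular, $Mv^{k,0}\to0$ and $W'v^{k,0}\to0$ along them.

Pass to a further subsequence with $v^{k,0}\rightharpoonup v$. Then $Mv=0$, and demiclosedness gives $v\in F(W)$. So $v\in\Omega$, and (19) shows that $b_k$ has a nonpositive limit along this subsequence. This contradicts $b_k>\varepsilon$. Hence Lemma 2 applies to (20), and $s_k\to0$. In other words, $v^k\to\bar u$ and $t_k\|Mu^{k+1}\|\to0$.

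It remains to treat $u^k$. We have $v^{k,0}\to\bar u$, and (20) gives $\sigma_k\le s_k+\alpha_kb_k\to0$. Therefore $c^{k+1}\to\bar u$. By (9),
$$\|u^{k+1}-\bar u\|\le\Big(1-\frac1{t_k}\Big)\|u^k-\bar u\|+\frac1{t_k}\|c^{k+1}-\bar u\|.$$
Condition (a2) implies $t_k\le t_{k-1}+1$ for $k\ge2$, so $\sum_k1/t_k=\infty$. A second application of Lemma 2 gives $u^k\to\bar u$. ∎

*Remark 4.* For any $\theta\in[0,1)$, the choice $t_k=1/(1-\theta)$ and $\alpha_k=(1-\theta^2)/(k+1)$ satisfies (a1) and (a2), and it gives $\theta_k=\theta$ in Remark 2. Theorem 1 also permits $m_k\equiv1$, in which case a trial evaluates $U$ and $T$ once each.

We now turn to the rate of convergence. For $k\ge1$, take
$$\alpha_k=\frac1{k+1},\qquad t_k=\frac{k+2}3,\qquad m_k=k.\tag{21}$$
Condition (a1) is clear, and (a2) reduces to $(k-1)^2\le k(k+1)$. The inertia is $\theta_k=(k-2)/(k+2)$. For $K\ge1$, define
$$G_K(u)=\frac1{K+1}\sum_{k=1}^K(k+1)\sigma_k(u),\qquad E_K=\frac1{K+1}\sum_{k=1}^K\frac k{k+1}\|v^k-u^0\|_{k-1}^2.$$
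The next lemma uses the last iterate itself as a reference point.

**Lemma 6.** *Let $U$ and $T$ be nonexpansive, and let (21) hold. If $u\in\Omega$ or $u=u^{K+1}$, then*
$$G_K(u)\le-\Psi_{K+1}(u)-E_K+3\sqrt{\lambda_K}\,d\;t_K\|Mu\|.\tag{22}$$
*Furthermore,*
$$K\,r(x^{K+1})\le\sqrt{24\,G_K(\tilde z)}+\sqrt{24\,G_K(u^{K+1})}+6t_K\|Mu^{K+1}\|.\tag{23}$$

*Proof.* Let $B_K=\sum_{k=1}^Kk(k+1)=K(K+1)(K+2)/3$. Since $1/t_k=k(k+1)/B_k$, formula (9) gives
$$B_Ku^{K+1}=\sum_{k=1}^Kk(k+1)c^{k+1}.$$
Multiply (15) by $k+1$ and sum over $k=1,\dots,K$. The terms in $\Psi$ telescope, because $(k+1)(1-\alpha_k)=k$. The terms $\frac12k(k+1)\langle W'u,c^{k+1}-u\rangle$ add up to
$$\tfrac12B_K\langle W'u,u^{K+1}-u\rangle,$$
which vanishes both for $u\in\Omega$ and for $u=u^{K+1}$. Finally, by (18),
$$\frac14\sum_{k=1}^K(k+1)t_k\langle Mw^k,Mu\rangle\le K(K+3)\sqrt{\lambda_K}\,d\,\|Mu\|\le3(K+1)\sqrt{\lambda_K}\,d\;t_K\|Mu\|.$$
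Dividing by $K+1$ proves (22).

Now let $u=u^{K+1}$. Give the pair $(k,j)$, with $1\le k\le K$ and $0\le j<k$, the weight $k+1$. The total weight is $B_K$. Minkowski's inequality, applied to $W'u=W'v^{k,j}-(W'v^{k,j}-W'u)$, gives
$$\sqrt{B_K}\,\|W'u\|\le\sqrt{8(K+1)G_K(\tilde z)}+\sqrt{8(K+1)G_K(u)}.$$
Since $T'$ is 2-Lipschitz, we also have
$$r(x^{K+1})=\|W'(x^{K+1},Ax^{K+1})\|\le\|W'u\|+2\|Mu\|.$$
Inequality (23) follows from $B_K\ge K^2(K+1)/3$ and $K\le3t_K$. ∎

**Theorem 2.** *Let $U$ and $T$ be nonexpansive, let $\mathcal S\neq\emptyset$, and choose the parameters by (21). Then the sequence $\{x^k\}$ of Algorithm 1 converges strongly to a point of $\mathcal S$, and*
$$r(x^{K+1})\le\frac{64\sqrt{\lambda_K}\,d}K\le\frac{64\max\{1,\sqrt2\|A\|\}\,d}K\qquad(K\ge1).\tag{24}$$
*Moreover, $K\,r(x^{K+1})\to0$.*

*Proof.* Strong convergence follows from Theorem 1. By (22), Lemma 5 and $E_K\ge0$,
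$$G_K(\tilde z)\le2\lambda_Kd^2,\qquad G_K(u^{K+1})\le\|u^{K+1}-u^0\|_K^2+12\lambda_Kd^2\le44\lambda_Kd^2.$$
Hence (23) and (18) give
$$K\,r(x^{K+1})\le\big(\sqrt{48}+\sqrt{1056}+24\big)\sqrt{\lambda_K}\,d\le64\sqrt{\lambda_K}\,d.$$
Together with Remark 1, this proves (24).

For the last assertion, let $\bar u$ be as in Theorem 1 and put $R=\|u^0-\bar u\|_*^2$. That theorem gives $u^k\to\bar u$, $v^k\to\bar u$ and $t_K\|Mu^{K+1}\|\to0$. It follows that
$$\Psi_{K+1}(\bar u)\to-R,\qquad\Psi_{K+1}(u^{K+1})\to-R,\qquad E_K\to R,$$
where the last limit is a limit of Cesàro means. By (22), both $G_K(\tilde z)=G_K(\bar u)$ and $G_K(u^{K+1})$ tend to 0. So the right-hand side of (23) tends to 0. ∎

Counting operations as in Remark 1 gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 2, let $d>0$, $\varepsilon>0$ and $K=\lceil64\sqrt\Lambda\,d/\varepsilon\rceil$. Then $r(x^k)\le\varepsilon$ for all $k>K$. Computing $x^{K+1}$ takes at most $4(K+\log_2\Lambda)+1$ products with $A$ or $A^*$, and at most $K(K+1)/2+K\log_2\Lambda$ evaluations of each of $U$ and $T$.*

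## 5. Lower Bounds

We first check, on the familiar example of a plane rotation, that method (3) satisfies no estimate like (24) under either condition of [4].

**Proposition 1.** *Let $\theta\in[0,1)$ and $K\ge1$. There are a problem (1) in $\mathbb R^2$, with $A=U=I$ and $T$ a rotation, and a starting point $x^0=x^1$ with $d=1$, such that for all choices of $\theta_k\in[0,\theta]$ the iterates of (3) satisfy*
$$r(x^k)\ge\frac{1-\theta}{2\sqrt K}\qquad(1\le k\le K+1).$$

*Proof.* Let $\eta=(1-\theta)/(2K)$, and define $\psi\in(0,\pi/2)$ by
$$\frac1{\cos\psi}=(1+\eta)(1-\theta\eta)\ge1+\frac{(1-\theta)^2}{4K}.$$
Then $\sin^2\psi\ge1-\cos\psi\ge(1-\theta)^2/(5K)$. Let $T$ be the rotation by $2\psi$, and let $x^0=x^1$ be a unit vector. We have $\mathcal S=\{0\}$ and $r(x)=2\sin\psi\,\|x\|$. Method (3) becomes $x^{k+1}=\frac12(w^k+Tw^k)$, so $\|x^{k+1}\|=\cos\psi\,\|w^k\|$.

If $\|x^{k-1}\|\le(1+\eta)\|x^k\|$, then
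$$\|w^k\|\ge(1+\theta_k)\|x^k\|-\theta_k\|x^{k-1}\|\ge(1-\theta\eta)\|x^k\|,$$
and hence $\|x^k\|\le(1+\eta)\|x^{k+1}\|$. By induction, $w^k\ne0$ and $\|x^k\|\ge(1+\eta)^{-K}\ge e^{-1/2}$ for $k\le K+1$. The claim follows because $2/\sqrt{5e}>1/2$. ∎

We next consider a general class of methods.

**Definition 3.** A *span method* starts from $x^0=0$ with the subspaces $X=\{0\}\subset H_1$ and $Y=\{0\}\subset H_2$. Each operation selects $x\in X$ or $y\in Y$, by an arbitrary rule. It then enlarges $X$ by $Ux$ or $A^*y$, or enlarges $Y$ by $Ax$ or $Ty$. The output is a point of $X$.

When started at 0, methods (2) and (3) and Algorithm 1 are span methods. Part (i) of the next theorem is the classical bound for linear equations (compare Nemirovsky [24]), included for completeness. Part (ii) is the new assertion. Its proof uses chains that reveal one coordinate at a time, in the spirit of [25].

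**Theorem 3.** *Let $\ell$ and $N$ be positive integers.*

*(i) There is a consistent finite-dimensional problem (1), with $U=I$ and $T$ nonexpansive, on which every output $x$ of a span method using at most $\ell$ products with $A^*$ satisfies*
$$r(x)\ge\frac{\|A\|\,d}{2(\ell+1)}.$$

*(ii) There is a consistent finite-dimensional problem (1), with $U=I$ and $T$ continuous and quasi-nonexpansive, on which every output $x$ of a span method using at most $\ell$ products with $A^*$ and at most $N$ evaluations of $T$ satisfies*
$$r(x)\ge\frac{\|A\|\,d}{\sqrt{8(\ell+2)}}.$$

*In both parts, $\|A\|$ and $d$ can be any prescribed positive numbers.*

*Proof.* Let $n=\ell+1$. In any coordinate space, let $\mathbf 1$ be the vector of ones, and let $V_i$ be the span of the first $i$ unit vectors, with $V_0=\{0\}$.

(i) On $\mathbb R^n$, put $(Ax)_1=x_1$ and $(Ax)_i=x_i-x_{i-1}$ for $i\ge2$. Let $T$ be constantly equal to the first unit vector $e_1$. Then $\|A\|\le2$, $\mathcal S=\{\mathbf 1\}$ and $d=\sqrt n$.

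Since $AV_i\subset V_{i+1}$ and $A^*V_i\subset V_i$, after $i\le\ell$ products with $A^*$ we have $X\subset V_i$ and $Y\subset V_{i+1}$. The output therefore has $x_n=0$, so the coordinates of $Ax-e_1$ add up to $-1$. Hence
$$r(x)\ge\frac1{\sqrt n}=\frac dn\ge\frac{\|A\|d}{2n}.$$

(ii) Let $H_1=\mathbb R^n\times\mathbb R^{N+1}$ and $H_2=\mathbb R^n\times\mathbb R^n\times\mathbb R^{N+1}$, and put
$$A(\xi,\zeta)=(\xi,\xi,\zeta),\qquad\text{so that}\qquad A^*(\xi,\xi',\zeta)=(\xi+\xi',\zeta),\quad\|A\|=\sqrt2.$$
Let $\delta=(N+1)^{-1/2}$, $\hat y=(\mathbf 1,\mathbf 1,\delta\mathbf 1)$ and $\varphi(s)=\min\{1,\max\{0,2s\}\}$. For $y=(\xi,\xi',\zeta)$, define
$$Ty=y-\Gamma(y)(y-\hat y).$$
Here $\Gamma(y)$ is diagonal. With the conventions $\xi_0=1$ and $\zeta_0=\delta$, its entries are
$$\varphi(\zeta_{N+1}/\delta)\ \text{ at }\xi_i,\qquad\varphi(\xi_{i-1})\ \text{ at }\xi_i',\qquad\varphi(\zeta_{j-1}/\delta)\ \text{ at }\zeta_j.$$

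The entries are continuous and lie in $[0,1]$. Thus $T$ is continuous and $\|Ty-\hat y\|\le\|y-\hat y\|$. If $Ty=y$, we obtain successively $\zeta_1=\dots=\zeta_{N+1}=\delta$, then $\xi=\mathbf 1$, and then $\xi'=\mathbf 1$. So $F(T)=\{\hat y\}$ and $T$ is quasi-nonexpansive. Also, $\mathcal S=\{(\mathbf 1,\delta\mathbf 1)\}$ and $d^2=n+1=\ell+2$.

Since $\varphi(0)=0$, after $j$ evaluations of $T$ all $\zeta$-blocks of vectors in $X$ and $Y$ lie in $V_j$. Hence $\zeta_{N+1}=0$ throughout the run, and $T$ never changes a $\xi$-block.

We claim that after $i\le\ell$ products with $A^*$, all $\xi$-blocks lie in $V_i$ and all $\xi'$-blocks lie in $V_{i+1}$. This holds initially with $i=0$. It is preserved by linear combinations and by $U$, $A$ and $T$, while a product with $A^*$ raises $i$ by at most one. The claim follows.

The output $x=(\xi,\zeta)$ thus has $\xi_n=0$. Let $i\ge1$ be the first index with $\xi_i<1/2$. Then $\varphi(\xi_{i-1})=1$, so the $\xi_i'$-coordinate of $T'Ax$ equals $\xi_i-1<-1/2$. Therefore
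$$r(x)>\frac12=\frac{\|A\|d}{\sqrt{8(\ell+2)}}.$$

Finally, in either example, replace $A$ by $aA$ and $T$ by $y\mapsto ab\,T(y/(ab))$, where $a,b>0$. This multiplies $\|A\|$ by $a$, $d$ by $b$, and the lower bound for $r$ by $ab$. ∎

*Remark 5.* Let $\|A\|\ge1$. By part (i), the number of products in Corollary 1 is optimal among span methods for small $\varepsilon$, up to an absolute factor and the additive logarithmic term. This does not conflict with the rate $o(1/k)$, which concerns a fixed problem, because the example depends on $\ell$.

In part (ii), $T'$ is demiclosed at 0, since it is continuous on a finite-dimensional space. Hence (24) cannot be extended to all mappings covered by Theorem 1. For that class, the order in (4) is optimal among span methods with a budget of evaluations fixed in advance.

## 6. Concluding Remarks

Under the assumptions that Zhang and Cui [4] place on problem (1), Algorithm 1 converges strongly, without the norm of $A$, a summability condition, or a bound on the inertia smaller than 1. For nonexpansive mappings and the parameters (21), its residual is $o(1/k)$. The number of products with $A$ and $A^*$ needed for residual $\varepsilon$ then falls from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$, which is optimal among span methods.

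The bound on the number of evaluations of $U$ and $T$ is still of order $\varepsilon^{-2}$, as in (4). The gain is therefore greatest when products with $A$ dominate the cost. We have not tried to optimize the constant 64.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] Y. Censor and A. Segal, "The split common fixed point problem for directed operators," *Journal of Convex Analysis*, vol. 16, pp. 587–600, 2009.

[3] F. Wang, "A new method for split common fixed-point problem without priori knowledge of operator norms," *Journal of Fixed Point Theory and Applications*, vol. 19, pp. 2427–2436, 2017.

[4] H. Zhang and H. Cui, "An inertial method for split common fixed point problems in Hilbert spaces," *Journal of Mathematics*, vol. 2021, Article ID 6661682, 2021.

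[5] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, pp. 3–11, 2001.

[6] F. Alvarez, "Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space," *SIAM Journal on Optimization*, vol. 14, pp. 773–782, 2004.

[7] J. J. Maulén, I. Fierro, and J. Peypouquet, "Inertial Krasnoselskii-Mann iterations," arXiv:2210.03791, 2022.

[8] R. Kraikaew and S. Saejung, "On split common fixed point problems," *Journal of Mathematical Analysis and Applications*, vol. 415, pp. 513–524, 2014.

[9] F. Wang and H.-K. Xu, "Weak and strong convergence of two algorithms for the split fixed point problem," *Numerical Mathematics: Theory, Methods and Applications*, vol. 11, pp. 770–781, 2018.

[10] C. C. Okeke, A. Adamu, and K. O. Okorie, "Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem," *Journal of Nonlinear Modeling and Analysis*, vol. 7, pp. 1307–1331, 2025.

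[11] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[12] S. Sabach and S. Shtern, "A first order method for solving convex bilevel optimization problems," *SIAM Journal on Optimization*, vol. 27, pp. 640–660, 2017.

[13] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[14] R. I. Boţ and D.-K. Nguyen, "Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$," *SIAM Journal on Numerical Analysis*, vol. 61, pp. 2813–2843, 2023.

[15] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, pp. 183–202, 2009.

[16] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, pp. 201–235, 2016.

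[17] G. Lan and Y. Ouyang, "Mirror-prox sliding methods for solving a class of monotone variational inequalities," arXiv:2111.00996, 2021.

[18] Y. Wu, Y. Ouyang, Z. Zhang, and Q. Luo, "Universal and parameter-free gradient sliding for composite optimization," arXiv:2603.23492, 2026.

[19] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[20] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[21] Y. Malitsky, "The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems," arXiv:1706.02602, 2017.

[22] H. Fang, N. J. A. Harvey, V. S. Portella, and M. P. Friedlander, "Online mirror descent and dual averaging: keeping pace in the dynamic case," *Journal of Machine Learning Research*, vol. 23, 2022.

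[23] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[24] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[25] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.
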